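# Reading and Writing Memristive Crossbar Arrays with Resistive Wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wire resistance distorts the matrix that a memristive crossbar array implements. We determine how far this distortion can be undone. We consider $n\times n$ arrays with one terminal per bar, resistance $r$ per wire segment and memductances in $[w,Rw]$, where $R$ is fixed, $Rrw\le1$ and $\ell=n\sqrt{rw}\ge1$. With all switches closed, we show that (1) the memductances can be read from the terminals without being changed, with a condition number $e^{\Theta(\ell)}$ when $n\gg\ell^5$; and (2) a feedback controller makes two arrays implement any matrix with entries in $[-1,1]$ exactly, up to a correction of rank $O(\ell^4)$. Its gain is $we^{-2\ell}$ up to powers of $\ell$, and no choice of memductances does better when $n\gg\ell^5$. For small $rw$, an exponential loss is unavoidable at every size. Finally, (3) when $\ell$ is large and $n\gg\ell^{13}$, one fixed pattern of open switches removes the exponential loss: all such matrices of a size proportional to $n$ are implemented exactly with gain $w/n^3$.

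## I. INTRODUCTION

Neuromorphic computing seeks to save energy by computing where the data are stored. Its basic circuit is the crossbar array of memristors [2], which multiplies a vector of voltages by a matrix of memductances in one step [3]. The benefit grows with the size of the array, so it matters how large an array can usefully be.

Heidema, van Waarde and Besselink [1] formulated two basic problems for these circuits: *reading* the memductances without disturbing them, and *writing* a desired matrix. They solved both for ideal wires, and later treated memristive neural networks [4]. Real wires have resistance. The potential then drops along each bar, currents sneak through other bars, and each entry of the implemented matrix depends on all memductances.

Past research provides circuit models of this effect [5], [6], and methods that compensate for it by writing deliberately distorted memductances [7]–[9]. To our knowledge, these methods are supported by numerical evidence. It has not been established what compensation can achieve once the load $\ell=n\sqrt{rw}$ is large. A single resistive ladder is well known to damp a signal by about $e^{-\ell}$, but this does not settle the question. In an array, patterns that vary slowly from bar to bar are hardly damped. They might ruin any compensation, or they might be exploited to carry signals further.

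The contributions of this paper are the following.

1. We solve the reading problem with resistive wires. Its condition number is at most $e^{O(\ell)}$, and it is exponential in $\ell$ when $n\gg\ell^5$ (Theorem 1).
2. We bound the gain of every compensation method that keeps the switches closed (Theorem 2), and give a controller that is exact up to a low-rank correction (Theorem 3). For $n\gg\ell^5$, the two results match up to powers of $\ell$.
3. For large $\ell$ and $n\gg\ell^{13}$, we show that a fixed pattern of open switches makes the loss polynomial (Theorem 4).

The proofs borrow several ideas: flux–charge analysis [10], solutions that vanish on part of a grid [11], Alessandrini's identity [12], instability by counting [13], and conjugation with exponential weights [14]. The switch pattern resembles the divided word lines of digital memories [15], but it neither cuts nor adds wires.

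Section II introduces the model. Sections III and IV concern reading and writing, Section V gives applications, and Section VI concludes.

*Notation.* The largest absolute entry, spectral norm and Frobenius norm are $\|\cdot\|_{\max}$, $\|\cdot\|$ and $\|\cdot\|_F$. The identity is $\mathrm{Id}$, and $e_k$ is the $k$-th unit vector. Functions on the crosspoints are regarded both as $n\times n$ matrices and as vectors, with the standard inner product. Memductance patterns and their differences act on such functions by entrywise multiplication. The positive constants $c,C$ depend only on $R$ and may change from line to line.

## II. MEMRISTOR NETWORKS

### A. Crossbar arrays with resistive wires

Column bar $l$ runs from its terminal through the crosspoints $(1,l),\dots,(n,l)$. Row bar $k$ runs from its terminal through $(k,1),\dots,(k,n)$. Every segment, including the first, has resistance $r$, and the far ends are open.

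At each crosspoint, the two bars are joined by a switch and a memristor $q_{kl}=g_{kl}(\varphi_{kl})$, where $g_{kl}$ is continuously differentiable and strictly increasing. We put $W_{kl}=g_{kl}'(\varphi_{kl})$ if the switch is closed, and $W_{kl}=0$ otherwise.

**Assumption 1.** The memductances that can be stored are those in $[w,Rw]$, where $R>1$. Moreover, $Rrw\le1$ and $\ell:=n\sqrt{rw}\ge1$.

We write $\mathcal D=[w,Rw]^{n\times n}$ for the patterns with all switches closed. Except in the statements of the main results, conductances are measured in units of $1/r$. Thus $r=1$ and $w=\ell^2/n^2$.

Let $a_{kl}$ and $b_{kl}$ be the potentials of the column and row bar at $(k,l)$, and put $V=a-b$ and $I=WV$. Kirchhoff's current law reads

$$a_{k-1,l}-2a_{kl}+a_{k+1,l}=I_{kl},\qquad b_{k,l-1}-2b_{kl}+b_{k,l+1}=-I_{kl}.\tag{1}$$

Here, $a_{0l}=P^A_l$ and $b_{k0}=P^B_k$ are the terminal potentials, while $a_{n+1,l}=a_{nl}$ and $b_{k,n+1}=b_{kn}$.

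Let $L$ be the tridiagonal matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. With $J$ the terminal currents, (1) becomes

$$V=D^\top P-KI,\qquad J=DI,\tag{2}$$

where $(D^\top P)_{kl}=P_l^A-P_k^B$ and $KI=L^{-1}I+IL^{-1}$. The operator $K$ is positive definite. The model of [1] corresponds to $K=0$. Define

$$X_W=(\mathrm{Id}+KW)^{-1}D^\top,\qquad \Lambda(W)=DWX_W,\qquad G_W=(K^{-1}+W)^{-1}.$$

Then $V=X_WP$ and $J=\Lambda(W)P$, where the *response matrix* $\Lambda(W)$ is symmetric. The *transfer matrix* $A(W)$ is given by $-J^B=A(W)P^A$ for $P^B=0$. It is the matrix by which the array multiplies. Finally, $G_W(e,e')$ is the voltage at crosspoint $e$ when all terminals are grounded and a unit current is injected at the column node of $e'$ and extracted at its row node.

For $W'=W+\Delta$, the relation $(\mathrm{Id}+KW)X_W=(\mathrm{Id}+KW')X_{W'}=D^\top$ and the resolvent identity give

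$$X_{W'}=X_W-G_{W'}\Delta X_W,\qquad G_{W'}=G_W-G_{W'}\Delta G_W,\tag{3}$$

$$\Lambda(W')-\Lambda(W)=X_W^\top\Delta X_{W'}=X_W^\top(\Delta-\Delta G_{W'}\Delta)X_W.\tag{4}$$

Let $X_l$ be the voltages in the array $W$ when column terminal $l$ has potential $1$ and the other terminals are grounded. Define $Y_k$ likewise, with potential $-1$ at row terminal $k$. Then

$$[A(W')-A(W)]_{kl}=\langle Y_k,(\Delta-\Delta G_{W'}\Delta)X_l\rangle.\tag{5}$$

Measuring these matrices changes the fluxes, but only temporarily.

**Lemma 1.** For fixed switches, $\int_0^tP(s)\,ds=0$ implies $\varphi(t)=\varphi(0)$.

*Proof:* Integrating (2) shows that the increments of flux and charge satisfy $\delta\varphi+K\delta q=0$ at the closed crosspoints. At the open ones, both increments vanish. Hence $\langle\delta q,\delta\varphi\rangle+\langle\delta q,K\delta q\rangle=0$. Both terms are nonnegative, and strict monotonicity gives $\delta\varphi=0$. ∎

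The pulse of [1] takes the values $-\bar P,\bar P,-\bar P$ for durations in the ratio $1:2:1$. By Lemma 1, the current at its midpoint is exactly $\Lambda(W)\bar P$ for the stored $W$, and the state is restored at its end.

### B. Problem statement

With $2n$ such pulses we can measure $\Lambda(W)$. This leaves the following problem.

**Problem 1 (Reading).** Decide whether $\Lambda(W)$ determines $W\in\mathcal D$, and how accurately it has to be measured.

As in [1], a matrix with entries of both signs is represented by two arrays. We also allow a correction of low rank, since it can be applied cheaply outside the arrays.

**Problem 2 (Writing).** Given $M\in[-1,1]^{n\times n}$, a *gain* $\gamma>0$ and $d\ge0$, find $W^+,W^-\in\mathcal D$ such that

$$\operatorname{rank}\big(A(W^+)-A(W^-)-\gamma M\big)\le d.$$

We denote by $\gamma^*(d)$ the supremum of the gains for which this is possible for all $M$. With ideal wires, $\gamma^*(0)=(R-1)w$.

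**Remark 1.** Setting one memductance is not the difficulty. If only switch $(k,l)$ is closed, the memristor is in series with the known resistance $k+l$, and the terminal flux is $\varphi+(k+l)g_{kl}(\varphi)$ up to a constant. A memductance that is strictly increasing and Lipschitz in $\varphi$, as in [1], has the same properties in this variable. The controller of [1] then sets it to any tolerance. We therefore regard $W^\pm$ as directly assignable.

### C. Basic estimates

The matrix $L$ has orthonormal eigenvectors and eigenvalues

$$\phi_j(l)=\frac{2}{\sqrt{2n+1}}\sin\frac{(2j-1)\pi l}{2n+1},\qquad \lambda_j=4\sin^2\frac{(2j-1)\pi}{4n+2}\ge \frac{cj^2}{n^2}.$$

For $\omega>0$, put $\Gamma_\omega=(L+\omega\,\mathrm{Id})^{-1}$, $h_\omega=\Gamma_\omega e_1$ and $\theta=\theta_\omega=2\operatorname{arsinh}(\sqrt\omega/2)$. Note that $(1-\omega)\sqrt\omega\le\theta\le\sqrt\omega\le\sinh\theta$. Direct substitution gives

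$$h_\omega(k)=\frac{\cosh\theta(n+\frac12-k)}{\cosh\theta(n+\frac12)},\qquad \Gamma_\omega(k,k')=\frac{\sinh\theta k}{\sinh\theta}\,h_\omega(k')\quad(k\le k').\tag{6}$$

Consequently,

$$e^{-\theta k}\le h_\omega(k)\le2e^{-\theta k},\qquad 0<\Gamma_\omega(k,k')\le\omega^{-1/2}e^{-\theta|k-k'|}.\tag{7}$$

For a bar $\alpha$, let $\chi_\alpha$ be the indicator of its crosspoints plus the constant $1/n$. For distinct bars, $\langle\chi_\alpha,\chi_{\alpha'}\rangle\le4$.

**Lemma 2.** Let $W\in[0,Rw]^{n\times n}$, $e=(k,l)$ and $e'=(k',l')$. Then

$$|G_W(e,e')|\le C\ell^2(1+n\delta_{kk'}+n\delta_{ll'}).\tag{8}$$

In particular, $|f|\le\chi_\alpha$ implies $|G_Wf|\le C\ell^4w^{-1}\chi_\alpha$.

*Proof:* Ground the terminals and inject a unit current at a node of column $l'$. Its resistance to ground is at most $n$, so all potentials lie in $[0,n]$. Each row therefore receives a current of at most $Rwn$ from this column.

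In the network without column $l'$, assign the potential $Rwn\min\{l,l'\}$ to the nodes at $(k,l)$. No current then flows through the memristors, each row receives exactly $Rwn$, and the terminal values are nonnegative. By the maximum principle, the true potentials outside column $l'$ are at most $Rwn^2=R\ell^2$.

The same holds for rows, and superposition gives (8). Summing (8) against $\chi_\alpha$ gives at most $C\ell^2n^2\chi_\alpha$. ∎

Now consider a uniform array with memductance $w_0\in[w,Rw]$, and write $h_k=h_{w_0}(k)$. By (2), the input $P^A=\phi_j$, $P^B=0$ produces

$$V=c_j\,h_{c_jw_0}\phi_j^\top,\qquad c_j=\frac{\lambda_j}{\lambda_j+w_0}.\tag{9}$$

The lowest modes are thus hardly damped, whereas the high modes all decay at nearly the same rate. Let $\Pi$ be the orthogonal projection onto the span of the $\phi_j$ with $j>m$.

**Lemma 3.** Let $\ell^3\le m<n$. There are $\tilde X_1,\dots,\tilde X_n$ such that $\sum_lp_l\tilde X_l=\sum_lp_lX_l$ for all $p\in\operatorname{im}\Pi$, and

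$$\big|\tilde X_l(k,l')/h_k-\delta_{ll'}\big|\le C\ell^3/(mn).$$

Their transposes $\tilde Y_k$ have the corresponding properties for the rows.

*Proof:* Define

$$\tilde X_l(k,l')=h_k\delta_{ll'}+\sum_{j>m}\phi_j(l)\phi_j(l')\big(c_jh_{c_jw_0}(k)-h_k\big).$$

The first claim follows from (9). Next, $1-c_j\le C\ell^2/j^2$ and $|\theta_{w_0}-\theta_{c_jw_0}|\le\sqrt{w_0}(1-c_j)$. By (6), $|\partial_\theta\ln h_\omega(k)|\le n+\frac12$. Hence $|c_jh_{c_jw_0}(k)/h_k-1|\le C\ell^3/j^2$ for $j>m$. Summing over $j$ proves the bound. ∎

## III. READING

In this section, all switches are closed.

**Theorem 1.** Let Assumption 1 hold.

1. The response matrix determines the memductances. More precisely, for all $W,W'\in\mathcal D$,
$$\|W-W'\|_{\max}\le e^{C\ell}\,\|\Lambda(W)-\Lambda(W')\|_{\max}.$$
2. If $n\ge C\ell^5$, there are $W,W'\in\mathcal D$ with
$$\|W-W'\|_{\max}=(R-1)w,\qquad\|\Lambda(W)-\Lambda(W')\|_{\max}\le Cw\ell^4e^{-2\ell}.$$

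*Proof:* 1) Put $\beta=\sqrt{Rw}\le1$ and fix $(k,l)$. We construct a solution of (1) for $W$ that vanishes beyond column $l$. Set $a_{\cdot j}=0$ for $j>l$ and $b_{\cdot j}=0$ for $j\ge l$. For $j=l,\dots,1$, proceed as follows:

- set $a_{kj}=\delta_{jl}$ and solve the column equations at the nodes $i>k$;
- use the column equations at $i=k,\dots,1$ to obtain $a_{k-1,j},\dots,a_{0j}$;
- use the row equations to obtain $b_{\cdot,j-1}$.

To bound this solution, let $\|x\|_*=\max_i|x_i|e^{-2\beta\max\{k-i,0\}}$ and $\mu_j=\delta_{jl}+\|b_{\cdot j}\|_*$. For $i\ge k$, the maximum principle gives $|a_{ij}|\le\mu_j$, so the second differences there are at most $2\beta^2\mu_j$. Extend $a_{\cdot j}$ as a constant beyond $n$. One of the first $\lceil1/\beta\rceil$ differences from node $k$ onward is at most $2\beta\mu_j$, and therefore $|a_{kj}-a_{k+1,j}|\le4\beta\mu_j$. For $i<k$,

$$a_{ij}=a_{kj}+(k-i)(a_{kj}-a_{k+1,j})+\sum_{i<i'\le k}(i'-i)I_{i'j}.$$

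Since $\sum_{t\ge1}te^{-xt}\le x^{-2}$, we obtain $\|a_{\cdot j}\|_*\le2\mu_j+\frac14(\|a_{\cdot j}\|_*+\mu_j)$. Thus $\|a_{\cdot j}\|_*\le3\mu_j$ and $\|V_{\cdot j}\|_*\le4\mu_j$.

The row equations now give $\|b_{\cdot j}\|_*\le4\beta^2\sum_{j<j'\le l}(j'-j)\mu_{j'}$. By induction, $\|b_{\cdot j}\|_*\le\beta e^{4\beta(l-j)}$. We conclude that $V_{kl}=1$, that $V_{ij}=0$ for $j>l$, and that

$$|V_{ij}|\le4(\delta_{jl}+\beta)e^{4\beta(k-i+l-j)}\qquad(i\le k,\ j\le l).$$

The absolute values of the terminal potentials sum to at most $(3+4n\beta)e^{6n\beta}\le e^{C\ell}$.

Exchanging rows and columns gives a similar solution $V'$ for $W'$, with $V'_{kl}=1$ and $V'_{ij}=0$ for $i>k$. Let $\Delta=W'-W$ and $\epsilon=\|\Lambda(W')-\Lambda(W)\|_{\max}$. By (4), $|\langle V,\Delta V'\rangle|\le e^{C\ell}\epsilon$. Hence

$$|\Delta_{kl}|\le e^{C\ell}\epsilon+16\sum(\delta_{ik}+\beta)(\delta_{jl}+\beta)e^{8\beta(k-i+l-j)}|\Delta_{ij}|,$$

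where the sum is over $i\le k$, $j\le l$ with $(i,j)\ne(k,l)$.

Let $\rho=\max_{i,j}|\Delta_{ij}|e^{-168\beta(i+j)}$. Since $\beta\sum_{t\ge1}e^{-160\beta t}\le1/160$, it follows that

$$\rho\le e^{C\ell}\epsilon+16\Big(\frac4{160}+\frac1{160^2}\Big)\rho\le e^{C\ell}\epsilon+\frac\rho2.$$

This proves the first statement.

2) Apply Lemma 3 to the uniform array $W^0$ with $w_0=(R+1)w/2$ and $m=\lceil\ell^3\rceil$. It gives $X_{W^0}=\tilde X+F$, where $\tilde X$ has the columns $\tilde X_l$ and $-\tilde Y_k$, and $\operatorname{rank}F\le2m$.

Let $s=\lceil n/\ell\rceil$. Consider all $\Delta$ supported on the block $k,l>n-s$ with $\|\Delta\|_{\max}=(R-1)w/2$. They form a centrally symmetric sphere of dimension $s^2-1$. With $\mathcal T=\Delta-\Delta G_{W^0+\Delta}\Delta$, identity (4) becomes

$$\Lambda(W^0+\Delta)-\Lambda(W^0)=\tilde X^\top\mathcal T\tilde X+\big(F^\top\mathcal TX_{W^0}+\tilde X^\top\mathcal TF\big).$$

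The term in parentheses lies in a fixed linear space of dimension at most $8mn$. If $n\ge C\ell^5$, then $8mn+2n<s^2$. By the Borsuk–Ulam theorem, there is a $\Delta$ for which this term and the diagonal of $\tilde X^\top\mathcal T\tilde X$ take the same values at $\Delta$ and $-\Delta$.

On the block, the column of $\tilde X$ belonging to bar $\alpha$ is bounded by $Ce^{-\ell}\chi_\alpha$, by (7) and Lemma 3. Lemma 2 then bounds the off-diagonal entries of $\tilde X^\top\mathcal T\tilde X$ by $Cw\ell^4e^{-2\ell}$. The patterns $W^0\pm\Delta$ are therefore as required. ∎

In the second statement, some memristor is at its maximum in one array and at its minimum in the other, although the two response matrices are exponentially close.

## IV. WRITING

### A. What cannot be compensated?

We begin with a bound that applies to every method of choosing the memductances, and to every size $n$.

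**Theorem 2.** Let Assumption 1 hold.

1. For $d\le n/4$,
$$\gamma^*(d)\le Cw\ell^3\exp\Big(-2\ell+C\ell\big((rw)^{1/8}+d/n\big)\Big).$$
This remains true if an error of $\gamma/4$ is tolerated in each entry.
2. Suppose that $E_1^\top(A(W^+)-A(W^-))E_2=\gamma\,\mathrm{Id}$ for some $W^\pm\in\mathcal D$ and some $E_1,E_2\in\mathbb R^{n\times N}$ of norm at most $2$. Then
$$\gamma\le Cwn\ell^2\exp\big(-N\sqrt{rw}+C\ell(rw)^{1/8}\big).$$

The second statement allows linear processing of the inputs and outputs. Before proving the theorem, we show that the sneak currents escape exponential damping only on a subspace of small dimension.

**Lemma 4.** Let $\max\{1/\ell,w^{1/8}\}\le\eta\le1$, $\tau=(1-\eta)\theta_w$ and $Q=\operatorname{diag}(e^{\tau},\dots,e^{n\tau})$. For every $W\in\mathcal D$, we can write $QA(W)Q=B+B'$ with

$$\|B\|_F\le Cwn\ell^2e^{C\eta\ell},\qquad\operatorname{rank}B'\le\eta n/8.$$

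*Proof:* Define $H_cx=Lx+Wx$ and $H_rx=xL+Wx$. For $P^A=p$ and $P^B=0$, equations (1) read $H_ca-Wb=e_1p^\top$ and $H_rb=Wa$. The output of row $k$ is $b_{k1}$. Hence

$$A(W)_{kl}=\big\langle H_r^{-1}(e_ke_1^\top),\,W(\mathrm{Id}-T)^{-1}H_c^{-1}(e_1e_l^\top)\big\rangle,\qquad T=H_c^{-1}WH_r^{-1}W.$$

The operators $H_c^{-1}$ and $H_r^{-1}$ act on each bar separately. By the maximum principle, their entries lie between $0$ and those of $\Gamma_w$.

Let $\Omega$ be multiplication by $e^{\tau(k-l)}$, and put $\tilde T=\Omega T\Omega^{-1}$. By (7), the entries of $\tilde T$ lie between $0$ and $R^2w\,e^{-\eta\theta_w(|k-k'|+|l-l'|)}$. Therefore $\|\tilde T\|_F\le C\ell/\eta$. Moreover,

$$QA(W)Q=\mathcal Y^\top W\mathcal X+\mathcal Y^\top W\tilde T(\mathrm{Id}-\tilde T)^{-1}\mathcal X,\tag{10}$$

where $\mathcal X$ has the columns $e^{\tau l}\Omega H_c^{-1}(e_1e_l^\top)$ and $\mathcal Y$ has the columns $e^{\tau k}\Omega^{-1}H_r^{-1}(e_ke_1^\top)$. These are supported on column bar $l$ and row bar $k$, respectively, and have entries in $[0,2]$. So $\|\mathcal X\|,\|\mathcal Y\|\le2\sqrt n$, and the first term of (10) has entries at most $4Rw$.

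The inverse in (10) may be very large. We control it through its determinant, which conjugation does not change. Let

$$H=\begin{bmatrix}H_c&-W\\-W&H_r\end{bmatrix},\qquad H_0=\begin{bmatrix}H_c&0\\0&H_r\end{bmatrix},$$

so that $\det(\mathrm{Id}-\tilde T)=\det H/\det H_0$. Replace $W$ by $tW$ with $0<t\le1$. Let $x_e,y_e\le(tw)^{-1/2}$ be the diagonal entries of $H_c^{-1}$ and $H_r^{-1}$. Let $z_e$ equal $1$ at the column node of $e$, $-1$ at its row node and $0$ elsewhere. The two halves of $f=H_0^{-1}z_e$ overlap only at $e$, so

$$z_e^\top H^{-1}z_e\ge2z_e^\top f-f^\top Hf=x_e+y_e-2tW_ex_ey_e.$$

It follows that

$$\frac d{dt}\ln\frac{\det H_0}{\det H}=\sum_eW_e\big(x_e+y_e-z_e^\top H^{-1}z_e\big)\le2R^2\ell^2.$$

Since $H=H_0$ at $t=0$, we find $-\ln\det(\mathrm{Id}-\tilde T)\le2R^2\ell^2$. The singular values $s_i$ of $\mathrm{Id}-\tilde T$ thus satisfy

$$\sum_i(s_i^2-1-\ln s_i^2)=\|\tilde T\|_F^2-2\operatorname{tr}\tilde T-2\ln\det(\mathrm{Id}-\tilde T)\le C\ell^2/\eta^2.$$

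All terms on the left are nonnegative. With at most $\eta n/8$ exceptions, each is therefore at most $C\ell^2/(\eta^3n)=C\ell\sqrt w/\eta^3\le C\eta\ell$. Hence $(\mathrm{Id}-\tilde T)^{-1}$ is the sum of a matrix of rank at most $\eta n/8$ and a matrix of norm at most $Ce^{C\eta\ell}$. Substituting this into (10) and using $\ell/\eta\le\ell^2$ proves the lemma. ∎

*Proof of Theorem 2:* 1) Take $\eta=\max\{1/\ell,w^{1/8},4d/n\}$ and $s=\lceil\eta n\rceil$. Let the block $k,l>n-s$ of $M$ be $\sqrt{s/2}$ times the orthogonal matrix $[\phi_j(l)]$ of size $s$. Its entries lie in $[-1,1]$. The block of $\gamma M$ has Frobenius distance at least $\gamma s/2$ from every matrix of rank at most $s/2$. The tolerated errors reduce this distance by at most $\gamma s/4$.

Apply Lemma 4 to both arrays. Since $d+\eta n/4\le s/2$, we obtain

$$\gamma s/4\le Cwn\ell^2e^{C\eta\ell}e^{-2\tau(1-\eta)n}.$$

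The claim follows from $\tau\ge(1-\eta)^2\sqrt w$ and $n/s\le\ell$.

2) The $N$-th singular value of $A(W^+)-A(W^-)$ is at least $\gamma/4$. Take $\eta=\max\{1/\ell,w^{1/8}\}$. If $N\le\eta n/4$, the claim follows from $\|A(W)\|\le\|DWD^\top\|\le2Rwn$.

Otherwise, remove the two low-rank terms of Lemma 4 and the rows with index below $N-\eta n/4$. This is a change of rank less than $N$. What remains has norm at most $Cwn\ell^2e^{C\eta\ell}e^{-\tau(N-\eta n/4)}$, which proves the claim. ∎

### B. Controller

We now attain the exponent of Theorem 2 by feedback from the measured transfer matrices. The controller ignores the lowest modes, and its steps grow exponentially with the distance from the terminals.

**Algorithm 1.** Fix $C_1\ge1$ and $m=\lceil C_1\ell^4\rceil<n$. Let $W^-$ be uniform with memductance $w_0=w+\min\{1,(R-1)/2\}\,w/\ell$, and let $h$ and $\Pi$ be as in Lemma 3.

1. Set $Z=M$.
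2. Write $W^+_{kl}=w_0+\gamma Z_{kl}/(h_kh_l)$.
3. Measure $A(W^+)-A(W^-)$.
4. Replace $Z$ by $Z+\Pi\big(M-\gamma^{-1}(A(W^+)-A(W^-))\big)\Pi$ and go to step 2.

**Theorem 3.** Let Assumption 1 hold, let $C_1$ be sufficiently large in terms of $R$, and let $0<\gamma\le w\ell^{-5}e^{-2\ell}/C_1$. For every $M\in[-1,1]^{n\times n}$, Algorithm 1 keeps $W^+$ in $\mathcal D$, and the distance of $Z$ to its limit at least halves in each iteration. The limit satisfies

$$\Pi\big(A(W^+)-A(W^-)-\gamma M\big)\Pi=0,$$

and hence solves Problem 2 with $d=2m$.

*Proof:* Consider $\|Z\|_{\max}\le2$, and put $\Delta=W^+-W^-$ and $G=G_{W^+}$. By (7), $h_k\ge h_n\ge e^{-\ell-1/2}$. Thus $\|\Delta\|_{\max}\le Cw/(C_1\ell^5)$, and $W^+\in\mathcal D$ for large $C_1$. Define

$$F(Z)_{kl}=\gamma^{-1}\langle\tilde Y_k,(\Delta-\Delta G\Delta)\tilde X_l\rangle.$$

By (5) and Lemma 3, $\Pi(A(W^+)-A(W^-))\Pi=\gamma\Pi F(Z)\Pi$. By (3), the derivative of $F$ in a direction $\dot Z$ is

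$$\dot F_{kl}=\gamma^{-1}\big\langle\tilde Y_k-G\Delta\tilde Y_k,\ \dot\Delta(\tilde X_l-G\Delta\tilde X_l)\big\rangle.\tag{11}$$

Let $\alpha$ be column bar $l$. The decay of $\tilde X_l$ cancels one of the two growing factors in $\Delta$, so $|\Delta\tilde X_l|\le C\gamma h_n^{-1}\chi_\alpha$. Lemma 2 gives

$$|G\Delta\tilde X_l|\le\frac{C\ell^4\gamma}{wh_n}\chi_\alpha\le\frac{Ch_n}{C_1\ell}\chi_\alpha.$$

Together with Lemma 3, this yields

$$\Big|\frac{(\tilde X_l-G\Delta\tilde X_l)(k',l')}{h_{k'}}-\delta_{ll'}\Big|\le\frac C{C_1\ell}\chi_\alpha(k',l').$$

The same holds for the rows. Substituting into (11), we find $\|\dot F-\dot Z\|_{\max}\le C\|\dot Z\|_{\max}/(C_1\ell)$.

Next, the absolute row sums of $\Pi$ are at most $C\ln(2m)$. Indeed, $\sum_{j\le m}\cos(2j-1)x=\sin(2mx)/(2\sin x)$. The entries of $\mathrm{Id}-\Pi$ are therefore bounded by $Cn^{-1}\sum_\pm\min\{m,|\sin x_\pm|^{-1}\}$, where $x_\pm=\pi(l\pm l')/(2n+1)$.

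The algorithm preserves $Z-M=\Pi(Z-M)\Pi$, so step 4 coincides with the map

$$Z\mapsto M-\Pi(F(Z)-Z)\Pi.$$

Its Lipschitz constant in $\|\cdot\|_{\max}$ is at most $C\ln^2(2m)/(C_1\ell)$, which is at most $1/2$ for large $C_1$. Since $F(0)=0$, it maps the ball $\|Z\|_{\max}\le2$ into itself. The contraction principle completes the proof. ∎

If $n\ge\ell^5$, then $\ell(rw)^{1/8}=\ell(\ell/n)^{1/4}\le1$. Theorems 2 and 3 therefore combine to the following result.

**Corollary 1.** Let Assumption 1 hold. If $C\ell^4\le d\le n/(4\ell)$, then

$$c\,\ell^{-5}\le\frac{\gamma^*(d)}{w\exp(-2n\sqrt{rw})}\le C\ell^3.$$

### C. Why open switches?

With ideal wires, the switches are needed for writing but not for multiplying [1]. With resistive wires, they help in multiplying as well.

**Theorem 4.** Let Assumption 1 hold, with $\ell\ge C$ and $n\ge C\ell^{13}$. There are a switch pattern, memductances $W^-$ for that pattern, and a matrix $E\in\mathbb R^{n\times N}$ with $N\ge cn$, such that the following holds. For every $M\in[-1,1]^{N\times N}$, there is a $W^+$ with the same switch pattern and

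$$E^\top\big(A(W^+)-A(W^-)\big)E=\frac w{n^3}M.$$

All memductances at closed switches lie in $[w,Rw]$. The columns of $E$ are differences of unit vectors and have disjoint supports.

For example, let $\ell=n^{1/14}$ and let $n$ be large. With all switches closed, Theorem 2 limits the gain for the same task to $w\exp(-cn^{1/14})$.

*Proof:* The idea is to keep half of the bars almost unloaded, and to use them to carry signals into the interior.

*The pattern.* Let $\nu=\lfloor n/2\rfloor$. For $i\le\nu$, call bar $2i$ *core bar* $i$ and bar $2i-1$ *feeder* $i$. Close all switches between two core bars. They form a $\nu\times\nu$ array with segment resistance $2$.

Let $\xi=\lceil w^{-1/2}\rceil$, let $\kappa\ge4$ be an integer constant chosen below, and put $t=\lfloor\nu/(\kappa\xi)\rfloor-1\le\ell$. We use the indices

$$i=p\kappa\xi+\sigma,\qquad1\le p\le t,\quad1\le\sigma\le2\xi.$$

Call $p$ the *tile* and $\sigma$ the *class* of $i$, and write $i\sim j$ for equal classes. Whenever $i\sim j$, close the switch between feeder column $j$ and core row $i$, and the one between feeder row $j$ and core column $i$. We call these crosspoints *links*. All other switches are open. In $W^-$, every closed crosspoint has memductance $w_0=(R+1)w/2$.

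Let $\mathcal I$ be the set of indices of odd class. Then $N=|\mathcal I|=t\xi\ge cn$. Input $j\in\mathcal I$ applies $+1$ and $-1$ to the feeder columns $j$ and $j+1$. Output $i\in\mathcal I$ is the difference of the currents of the feeder rows $i$ and $i+1$. This defines $E$. The perturbation $\Delta=W^+-W^-$ will be supported on the core crosspoints $\mathcal I\times\mathcal I$.

*The voltages.* From now on, $L$, $\phi_q$, $\Gamma_\omega$ and $c_q=\lambda_q/(\lambda_q+\omega)$ refer to size $\nu$ and $\omega=2w_0$. Let $X_j$ now denote the voltages caused by input $j$ in $W^-$. We claim that, for $k,l\in\mathcal I$,

$$\big|X_j(k,l)+\sqrt w\,\mathbf 1_{k\sim j}\,u(l,j)\big|\le\frac{C\ell^{10}\ln n}{n}\sqrt w\,\Big(\mathbf 1_{k\sim j}+\frac1n\Big),\tag{12}$$

where $u(l,j)=w_0w^{-1/2}\big(\Gamma_\omega(l,j-1)+\Gamma_\omega(l,j)\big)$.

Write $W^-=W^0+\Theta$, where $\Theta$ consists of the links. In $W^0$, a unit potential at feeder column $j$ produces the indicator $x$ of that bar. By (3), in $W^-$ it produces

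$$x-G_{W^0}\Theta x+G_{W^-}z,\qquad z=\Theta G_{W^0}\Theta x.$$

The term $x$ vanishes on the core. Consider the last term. Each bar has at most $t$ links. By (8), $|z|\le Cw^2\ell^3n$ at the $t^2$ links on core rows of the class of $j$, and $|z|\le Cw^2\ell^3$ at the at most $nt$ other links. Applying (8) again gives, at a core crosspoint,

$$|(G_{W^-}z)(k,l)|\le Cw^2\ell^7n^2\big(\mathbf 1_{k\sim j}+1/n\big).$$

This is within the error allowed in (12). So is the corresponding term for feeder $j+1$, whose class is even.

The term $-G_{W^0}\Theta x$ describes a current $w_0$ injected into each core row $k'\sim j$, midway between the core columns $j-1$ and $j$. For the core nodes, this is equivalent to injecting $w_0/2$ at each of these two columns. Expanding in the eigenvectors, as for (9), shows that a unit current injected at the row node $(k',j')$ produces

$$V_{kl}=-2\sum_q\phi_q(k)\phi_q(k')\,c_q\Gamma_{c_q\omega}(l,j')=-2\delta_{kk'}\Gamma_\omega(l,j')-2\sum_q\phi_q(k)\phi_q(k')\,\Xi_q(l,j'),$$

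where

$$\Xi_q=c_q\Gamma_{c_q\omega}-\Gamma_\omega=-(1-c_q)\big(\mathrm{Id}-c_q\omega\Gamma_{c_q\omega}\big)\Gamma_\omega.$$

The nonnegative matrix $c_q\omega\Gamma_{c_q\omega}$ has row sums at most $1$. The entries of $\Gamma_\omega$ are at most $n$. Adjacent entries differ by at most $1$, since their difference is a current in a ladder driven by a unit source. Hence $|\Xi_q|\le Cn\ell^2/q^2$, and its differences in $j'$ are at most $C\ell^2/q^2$. Also, $|\phi_q(k'+1)-\phi_q(k')|\le Cqn^{-3/2}$.

Feeder $j+1$ pairs each injection at $(k',j')$ with an opposite one at $(k'+1,j'+1)$. The two sums involving $\Xi_q$ cancel up to $Cn^{-1}\sum_q\ell^2/q\le C\ell^2n^{-1}\ln n$. Adding over the $t$ rows leaves an error of at most $Cw\ell^3n^{-1}\ln n$. This proves (12).

*Solving for $\Delta$.* By symmetry, the voltages for output $i$ are $Y_i(k,l)=X_i(l,k)$. By (5),

$$E^\top\big(A(W^+)-A(W^-)\big)E=\mathcal L\Delta-\mathcal R(\Delta),$$

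where $(\mathcal L\Delta)_{ij}=\langle Y_i,\Delta X_j\rangle$ and $\mathcal R(\Delta)_{ij}=\langle\Delta Y_i,G_{W^+}\Delta X_j\rangle$.

By (6) and (7), $c\le u(l,j)\le C$ if $l$ and $j$ lie in the same tile, and $u(l,j)\le Ce^{-c\kappa|p-p'|}$ if they lie in tiles $p\ne p'$. These constants do not depend on $\kappa$. Now (12) gives

$$(\mathcal L\Delta)_{ij}=w\sum_{k\sim j}\sum_{l\sim i}u(k,i)u(l,j)\Delta_{kl}+O\Big(\frac{\ell^{12}\ln n}n\,w\|\Delta\|_{\max}\Big).$$

Exactly one term has $k$ in the tile of $i$ and $l$ in the tile of $j$. This pair $(k,l)$ is obtained from $(i,j)$ by exchanging the classes, which is a bijection of $\mathcal I\times\mathcal I$. Fix $\kappa$ so large that its coefficient is at least twice the sum of the others. For $n\ge C\ell^{13}$, the map $\mathcal L$ is then diagonally dominant after this permutation, and $\|\mathcal L^{-1}B\|_{\max}\le Cw^{-1}\|B\|_{\max}$ for all $B$.

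On the support of $\Delta$, the function $|X_j|$ is at most $C\sqrt w$ times a sum of $t$ functions $\chi_\alpha$ of row bars. The same holds for $|Y_i|$ with column bars. Lemma 2 therefore gives $\|\mathcal R(\Delta)\|_{\max}\le C\ell^6\|\Delta\|_{\max}^2$.

Consequently, for suitable constants $c,c'$, the continuous map $\Delta\mapsto\mathcal L^{-1}(\gamma M+\mathcal R(\Delta))$ sends the ball $\|\Delta\|_{\max}\le cw\ell^{-6}$ into itself whenever $\gamma\le c'w^2\ell^{-6}=c'w/(n^2\ell^4)$. This includes $\gamma=w/n^3$, and the memductances are admissible on the ball. Brouwer's fixed point theorem provides the required $\Delta$. ∎

## V. APPLICATIONS

### A. Matrix-vector products

Suppose that $M$ has been written by Algorithm 1. Apply the pulse of Section II with amplitudes $x\in\mathbb R^n$ to the columns of both arrays. At its midpoint, the difference of the row currents is $\gamma Mx+Bx$, where $B$ is the residual measured during writing.

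Since $\operatorname{rank}B=O(\ell^4)$, subtracting $Bx$ takes $O(\ell^4n)$ arithmetic operations. For any fixed load, this is linear in $n$. In the setting of Theorem 4, no correction is needed. In both cases the product is exact, and Lemma 1 guarantees that the stored matrix is unchanged.

### B. The largest usable array

Suppose that the readout requires a gain of at least $w/S$, where $S$ is large. Within the range of Corollary 1, the largest size at which arrays with closed switches can implement every matrix in $[-1,1]^{n\times n}$ is

$$n=\frac{\ln S+O(\ln\ln S)}{2\sqrt{rw}}.$$

A better readout thus buys only a logarithmic increase in size. The leading term depends on the smallest memductance $w$, and not on the fixed ratio $R$.

## VI. CONCLUSION

We studied reading and writing in square crossbar arrays with uniform resistive wires. With closed switches, both remain possible, writing up to a low-rank correction. For $n\gg\ell^5$, both have a cost that is exponential in $\ell=n\sqrt{rw}$, and for writing we found the exact exponent. For large $\ell$ and $n\gg\ell^{13}$, a fixed pattern of open switches reduces the loss to a polynomial one.

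We have not optimized the constants or the powers of $\ell$, so the results are scaling laws rather than numerical design rules. Future work could determine the exact exponent for reading, decide whether the transfer matrix alone determines the memductances, remove the correction in Theorem 3, and extend Theorem 4 to all sizes.
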